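# Sharp Gradient Bias of Mid-Trained and Diffusion-Initialized Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models are trained against stop-gradient targets, so their gradient differs from that of regression on the true flow map. Hu et al. (2025) bound the squared difference after Consistency Mid-Training (CMT) by $O(\varepsilon+\Delta^2+\Delta^p)$, where $\varepsilon$ is the mid-training loss, $\Delta$ the time step and $p$ the order of the teacher's solver. We determine the sharp rate. For any data with a second moment, any teacher with Wasserstein error $\delta$, and any Lipschitz network whose parameter Jacobian is $\beta$-Hölder in the input, the bias is $O(\varepsilon+\delta^2+\Delta^{2+2\beta})$. All three terms are optimal for every $\beta\in[0,1]$, and no regularity of the flow map is assumed. On bounded data, the step term is $\Delta^4$ for standard smooth networks, and the same up to logarithms for ReLU networks. We also prove that diffusion initialization is worse: if the network has a trainable skip gain, its bias stays bounded away from zero for every data distribution other than a point mass.

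## 1 Introduction

A consistency model (Song et al., 2023) generates in one step by learning the solution map of the probability flow ODE (PF-ODE). This map is unavailable during training, and the network's own output at a slightly earlier time replaces it. The quality of this substitute depends on the initialization. Hu et al. (2025) propose CMT, which initializes the network by regression on a teacher's trajectories.

Their main theorem (Theorem 5.1, formally Theorem F.1) concerns the *gradient bias* $\mathcal B$, the squared distance between the practical and the oracle gradient. It gives $\mathcal B=O(\varepsilon+\Delta^2+\Delta^p)$ at a CMT initialization and a larger upper bound at a diffusion initialization. It assumes bounded data, a bounded Lipschitz network with bounded parameter Jacobian, a Lipschitz flow, and a Lipschitz solver that is uniformly within $O(\Delta^p)$ of the exact flow.

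Two questions remain. First, the practical gradient of any such network is itself $O(\Delta)$, so a bias of order $\Delta^2$ is as large as the squared training signal. Is the bias actually smaller? Second, two upper bounds do not separate two methods. Is diffusion initialization really worse?

We answer both questions. The table specializes our results to the teacher of Hu et al., for which $\delta=O(\Delta^p)$ with $p\ge1$.

| Setting | Hu et al. (2025) | This paper |
|---|---|---|
| CMT, bounded Jacobian | $O(\varepsilon+\Delta^2+\Delta^p)$ | $O(\varepsilon+\Delta^2)$, optimal |
| CMT, $\beta$-Hölder Jacobian | same | $O(\varepsilon+\Delta^{2+2\beta}+\Delta^{2p})$ |
| CMT, Lipschitz Jacobian, $p\ge2$ | $O(\varepsilon+\Delta^2)$ | $O(\varepsilon+\Delta^4)$, optimal |
| Diffusion initialization | upper bound only | upper and lower bounds of order one |

The proofs rest on one estimate. The pair of points used in training and the pair of points on an ODE trajectory are at distance of order $\Delta$, but their correlations against Lipschitz functions agree to order $\Delta^2$. We determine this discrepancy within a factor of two for every data distribution.

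## 2 Preliminaries and Related Work

We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|$ for the $L^2$ norm of a random vector.

### 2.1 Diffusion Models and Flow Matching

Let $x_0\sim p_{\rm data}$ and $z\sim\mathcal N(0,I_d)$ be independent, and let $x_t=\alpha_tx_0+\sigma_tz\sim p_t$ for $t\in[0,T]$. Define

$$
D_t(x)=\mathbb E[x_0\mid x_t=x],\qquad \omega_t=\alpha_t\sigma_t'-\alpha_t'\sigma_t,\qquad \tau(s,t)=\alpha_s\sigma_t-\alpha_t\sigma_s .
$$

For EDM ($\alpha_t=1$, $\sigma_t=t$) and flow matching ($\alpha_t=1-t$, $\sigma_t=t$), we have $\omega_t=1$ and $\tau(s,t)=t-s$. The PF-ODE has velocity

$$
v_t(x)=\mathbb E[\dot x_t\mid x_t=x]=\frac{\sigma_t'}{\sigma_t}x-\frac{\omega_t}{\sigma_t}D_t(x)
$$

and flow map $\Psi_{t\to s}$. We denote by $(X_t)$ an ODE trajectory with $X_t\sim p_t$, so that $X_0=\Psi_{t\to0}(X_t)$.

### 2.2 Consistency Training and Mid-Training

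Let $t$ be uniform on $[0,T]$ and put $s=\max(t-\Delta,0)$, where $0<\Delta<T$. Write $f_t=f_\theta(\cdot,t)$, and let ${\rm sg}$ denote stop-gradient. Following Hu et al., we consider

$$
\mathcal L_{\rm oracle}=\mathbb E_t\|f_t(x_t)-\Psi_{t\to0}(x_t)\|^2,\qquad
\mathcal L_{\rm CM}=\mathbb E_t\|f_t(x_t)-{\rm sg}[f_s(x_s)]\|^2,
$$

$$
\mathcal B(\theta)=|\nabla_\theta\mathcal L_{\rm oracle}-\nabla_\theta\mathcal L_{\rm CM}|^2 .
$$

Gradients are expectations of per-sample gradients. A teacher produces a random trajectory $(\hat X_t)$, and mid-training minimizes

$$
\mathcal L_{\rm CMT}=\mathbb E_t\|f_t(\hat X_t)-\hat X_0\|^2 .
$$

### 2.3 Related Work

**Consistency Gradients.** Song et al. (2023) show by Taylor expansion that consistency training and distillation agree to first order, assuming bounded second derivatives. Issenhuth et al. (2025) compare their continuous-time limits for general losses. Li et al. (2024) analyze sequential consistency training under a Lipschitz flow map. Shen et al. (2026) and Nath et al. (2026) study stop-gradient dynamics in function space, and Wang et al. (2026) give finite-sample guarantees for MeanFlow. To our knowledge, the bound of Hu et al. is the best available for $\mathcal B$, and no lower bound was known.

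**Tools.** Our interpolation is of Alekseev–Gröbner type, as in Benton et al. (2024). Its closest precedent is Lemma 1 of Issenhuth et al., which differentiates a transport cost along $\Psi_{t\to0}(x_t)$ when this map is $C^1$. The Lipschitz property of the flow in the noising direction comes from semi-log-convexity, as in Mikulincer and Shenfeld (2022). Our lower bound for diffusion initialization adapts the transport cost argument for rectified flow (Liu et al., 2023). Zadik (2026) relates the integrated minimum mean squared error to the Gaussian width.

## 3 Comparing the Training Pair with the ODE Pair

The pairs $(x_t,x_s)$ and $(X_t,X_s)$ have the same marginals. For $g,u:\mathbb R^d\to\mathbb R^d$, set

$$
Q_{s,t}(g,u)=\mathbb E\langle g(x_t),u(x_s)\rangle-\mathbb E\langle g(X_t),u(X_s)\rangle .
$$

The size of $Q$ is governed by the integrated denoising error

$$
\Lambda_t=\int_0^t\frac{\omega_r\,m_r}{\sigma_r^2}\,dr,\qquad m_r=\|x_0-D_r(x_r)\|^2 .
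$$

**Theorem 3.1.** *Under Assumption A.1, for all $0\le s<t<T$ and all Lipschitz $g,u$,*

$$
|Q_{s,t}(g,u)|\le {\rm Lip}(g)\,{\rm Lip}(u)\,\tau(s,t)\,(\Lambda_t-\Lambda_s), \tag{1}
$$

$$
-Q_{s,t}({\rm id},{\rm id})\ge\tfrac12\,\tau(s,t)\,(\Lambda_t-\Lambda_s). \tag{2}
$$

The proof is in Appendix A.3. For $s=t-\Delta$, the right side of (1) has order $\Delta^2$, which yields the CMT bound. For $s=0$, the form $Q_{0,t}(g,{\rm id})$ measures the gap between the denoiser and the flow map, and (2) yields the lower bound for diffusion initialization.

The constant $\Lambda_T$ is at most $\frac\pi2\sqrt d\,\|x_0-\mathbb Ex_0\|$. For bounded data it is also at most twice the Gaussian width of the support (Lemma A.3).

## 4 Theoretical Analysis

We say that the teacher has *error at most $\delta$* if

$$
\mathbb E_t\,W_2^2\big({\rm Law}(\hat X_t,\hat X_0),\,{\rm Law}(X_t,X_0)\big)\le\delta^2 . \tag{3}
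$$

This allows a learned drift, a mismatched prior, or a teacher that is itself a few-step model. Under the assumptions of Hu et al., starting both trajectories at the same point gives $\delta=O(\Delta^p)$.

**Theorem 4.1 (Informal Sharp Bias Comparison).** *Let the data have a finite second moment.*

*(i) **CMT Initialization.** Suppose that $\mathcal L_{\rm CMT}\le\varepsilon$, that the network is Lipschitz in $x$, and that its parameter Jacobian is $\beta$-Hölder in $x$. Then*

$$
\mathcal B(\theta_{\rm CMT})=O(\varepsilon+\delta^2+\Delta^{2+2\beta}).
$$

*For each $\beta\in[0,1]$, none of the three terms can be improved.*

*(ii) **Diffusion Initialization.** Suppose that the excess denoising loss is at most $\varepsilon$, that the Jacobian is $K$-Lipschitz in $x$, and that the network has a trainable skip gain with time profile $\gamma$. Up to errors $O(\sqrt\varepsilon+\Delta)$,*

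$$
\mathbb E_t[\gamma_t\sigma_t\Lambda_t]\le\sqrt{\mathcal B(\theta_{\rm DM})}\le 2K\,\mathbb E_t[\sigma_t\Lambda_t].
$$

*The left side is positive unless the data are a point mass.*

The formal statements are Theorems A.1 and A.2. The bounded Jacobians of Hu et al. fall under $\beta=0$. Their exponent $2$ is therefore optimal over that class, and any Hölder regularity improves it.

Since $\Lambda$ is nondecreasing, the two sides in (ii) differ by a factor bounded in terms of $K$, $\gamma$ and the schedule alone. The diffusion bound of Hu et al. contains the term $\mathbb E_t[\sigma_t^2/\alpha_t^2]$, which is infinite for flow matching. That term does not appear here.

The gain in the exponent matters when the loss is divided by $\Delta$, as it is in passing to continuous time. Appendix A.6 shows that

$$
|\nabla_\theta\mathcal L_{\rm oracle}-\Delta^{-1}\nabla_\theta\mathcal L_{\rm CM}|^2=O(\varepsilon+\delta^2+\Delta^2)
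$$

at a CMT initialization, provided the Jacobian is Lipschitz in $(x,t)$ and mid-training is also accurate near $t=T$. For $p\ge2$, the earlier theorem gives only $O(1+\varepsilon/\Delta^2)$ for this quantity.

## 5 Conclusion

The step-size dependence of the bias after mid-training is set by the regularity of the network's Jacobian. Diffusion initialization retains a bias of order one, whose size is given by the integrated denoising error. Like the theorem they sharpen, these results concern the squared loss at initialization. They take the teacher error as an input and make no claim about later optimization.

## A Theoretical Analysis of the Bias

### A.1 Initialization Schemes

**CMT.** At $\theta_{\rm CMT}$ we have $\mathcal L_{\rm CMT}\le\varepsilon$, the teacher satisfies (3), and every $f_t$ is $L$-Lipschitz. We put

$$
\rho=\sqrt\varepsilon+\sqrt{1+L^2}\,\delta .
$$

**Diffusion Model (DM).** At $\theta_{\rm DM}$ we have $\mathbb E_t\|f_t(x_t)-D_t(x_t)\|^2\le\varepsilon$. This holds in particular if the full denoising loss is at most $\varepsilon$, as Hu et al. assume.

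### A.2 Prerequisites

**Key Assumptions.** The following two assumptions are in force throughout.

**Assumption A.1 (Data and Schedule).** We have $\|x_0\|<\infty$ and $\alpha,\sigma\in C^1[0,T]$, with $\alpha_0=1$ and $\sigma_0=0$. Moreover $\sigma>0$ on $(0,T]$, and $\alpha,\omega>0$ on $(0,T)$.

Put $S=\sup_t\|\dot x_t\|$, and fix $\kappa$ such that $0\le\tau(s,t)\le\kappa(t-s)$ for all $s\le t$. Then $\omega\le\kappa$.

For a unit vector $a$ in parameter space, we call $g^a_t=\nabla_\theta f_\theta(\cdot,t)\,a$ a *feature*.

**Assumption A.2 (Network).** At the parameter considered, $f_0(x)=x$ on the support of the data, and $\mathbb E_t\|g_t^a(x_t)\|^2\le G^2$ for every unit $a$.

The next conditions are used only where stated.

- **(H$_\beta$)** For all $a,t,x,y$, we have $|g^a_t(x)-g_t^a(y)|\le K|x-y|^\beta$.
- **(P)** The data are bounded. Each $g_t^a$ is $C^1$ off a union of at most $N$ hyperplanes, where it satisfies $|g_t^a(x)|\le K\sigma_t(1+|x|)^n$ and $|\nabla g_t^a(x)|\le K(1+|x|)^n$.
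- **(Skip)** Some feature equals $\gamma_tx$.
- **(Out)** Some feature equals $\gamma_tf_t(x)$.

Here $\gamma$ is continuous on $[0,T]$ and positive on $(0,T]$, with maximum $\bar\gamma$. Any network acquires (Skip) and (Out) if one adds $\gamma_t(\theta_1x+\theta_2f_t(x))$ with two scalars initialized at zero. A lower bound needs some condition of this kind, because a zero Jacobian gives zero bias.

Condition (P) covers $f_\theta=c_{\rm skip}(t)x+c_{\rm out}(t)F_\theta(x,t)$ on bounded data, where $|c_{\rm out}(t)|\le C\sigma_t$ and $F_\theta$ is a feedforward network with bounded input scaling and time embedding. If the activation is $C^2$ with bounded first and second derivatives, as SiLU and GELU are, the chain rule gives $N=0$ and $n=1$.

For ReLU, each of the finitely many activation patterns makes all preactivations affine in $x$. Off the zero sets of the nonconstant ones, the pattern is locally constant and the backpropagated feature is affine. Thus (P) holds with $n=1$ and finite $N$.

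**Some Lemmas.** Since $\alpha_r(x_0-D_r(x_r))=-\sigma_r(z-\mathbb E[z|x_r])$, we have

$$
\zeta_r:=\frac{|x_0-D_r(x_r)|^2}{\sigma_r^2}=\frac{|x_0-D_r(x_r)|^2+|z-\mathbb E[z|x_r]|^2}{\alpha_r^2+\sigma_r^2}. \tag{4}
$$

Hence $m_r/\sigma_r^2=\mathbb E\zeta_r$ is bounded, and $\Lambda$ is finite and Lipschitz.

The error $m_r$ is nondecreasing because $\alpha_r/\sigma_r$ decreases. If the data are not a point mass, then $m_r>0$ for $r>0$, because the posterior of $x_0$ is equivalent to its prior. In that case $\Lambda_t>0$ for all $t>0$.

**Lemma A.1.** *For $0<r\le t<T$, the map $\Psi_{r\to t}$ is a $C^1$ diffeomorphism that sends $p_r$ to $p_t$, and $|\nabla\Psi_{r\to t}|\le\sigma_t/\sigma_r$. The limit $X_0=\lim_{r\downarrow0}X_r$ exists almost surely and in $L^2$, and it has law $p_{\rm data}$. For $0\le s\le t<T$, we have $\|X_t-X_s\|\le S(t-s)$.*

*Proof.* Bayes' formula shows that $D_r$ is smooth in $x$, with derivatives continuous in $(r,x)$. The likelihood of $x_0$ given $x_r=x$ is a decreasing function of $|x-\alpha_rx_0|$. The posterior mean of this distance is therefore at most its prior mean, which gives

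$$
|x-\alpha_rD_r(x)|\le|x|+\alpha_r\mathbb E|x_0| .
$$

So $v_r$ has linear growth, locally uniformly in $r\in(0,T)$, and generates a global $C^1$ flow. Differentiating Bayes' formula gives

$$
\nabla v_r(x)=\frac{\sigma_r'}{\sigma_r}I-\frac{\omega_r\alpha_r}{\sigma_r^3}{\rm Cov}(x_0\mid x_r=x)\preceq\frac{\sigma_r'}{\sigma_r}I .
$$

Grönwall's inequality yields the bound on $\nabla\Psi_{r\to t}$.

For $g\in C^1$, the function $g\circ\Psi_{r\to t}$ is constant along ODE trajectories. Also $\dot x_r-v_r(x_r)=-(\omega_r/\sigma_r)(x_0-D_r(x_r))$. Hence

$$
\frac d{dr}\,g(\Psi_{r\to t}(x_r))=-\frac{\omega_r}{\sigma_r}\nabla(g\circ\Psi_{r\to t})(x_r)\,\big(x_0-D_r(x_r)\big). \tag{5}
$$

For compactly supported $g$, the right side has mean zero. Thus $\Psi_{r\to t}(x_r)\sim p_t$.

Finally, $\|\dot X_r\|=\|\mathbb E[\dot x_r|x_r]\|\le S$. Integration gives the existence of $X_0$ and the increment bound. The law of $X_0$ is $\lim_{r\downarrow0}p_r=p_{\rm data}$. ∎

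This limit defines $\Psi_{t\to0}$ almost everywhere. The map may be discontinuous.

**Lemma A.2.** *Let $0\le s<t<T$ and let $u$ be Lipschitz.*

*(a) If $g\in L^2(p_t)$, then $|Q_{s,t}(g,u)|\le2S(t-s)\,{\rm Lip}(u)\,\|g(x_t)\|$.*

*(b) Let $g\in C^1$. Suppose that $\nabla g$ is bounded, or that it has polynomial growth and the data are bounded. With $y_r=\Psi_{r\to t}(x_r)$,*

$$
|Q_{s,t}(g,u)|\le{\rm Lip}(u)\,\tau(s,t)\int_s^t\omega_r\,\mathbb E\big[|\nabla g(y_r)|\,\zeta_r\big]\,dr .
$$

*Proof.* For $r\in(s,t]$, let $\phi(r)=\mathbb E\langle g(y_r),u(x_s)\rangle$. The pair $(y_r,\Psi_{r\to s}(x_r))$ has the law of $(X_t,X_s)$. Both $x_s$ and $\Psi_{r\to s}(x_r)$ are within $S(r-s)$ of $x_r$ in $L^2$. Therefore

$$
\big|\phi(r)-\mathbb E\langle g(X_t),u(X_s)\rangle\big|\le2S(r-s)\,{\rm Lip}(u)\,\|g(x_t)\| .
$$

Taking $r=t$ proves (a). Letting $r\downarrow s$ shows that $Q_{s,t}(g,u)=\phi(t)-\phi(s+)$.

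Under either hypothesis of (b), we may apply Fubini's theorem to (5) on compact subintervals of $(s,t]$. So $\phi$ is locally absolutely continuous, with

$$
\phi'(r)=-\frac{\omega_r}{\sigma_r}\,\mathbb E\big\langle\nabla(g\circ\Psi_{r\to t})(x_r)(x_0-D_r(x_r)),\ u(x_s)-u(\mathbb E[x_s|x_r])\big\rangle .
$$

Subtracting $u(\mathbb E[x_s|x_r])$ is allowed because the first factor has conditional mean zero given $x_r$.

The identity $\sigma_rx_s=\sigma_sx_r+\tau(s,r)x_0$ gives

$$
x_s-\mathbb E[x_s|x_r]=\frac{\tau(s,r)}{\sigma_r}\big(x_0-D_r(x_r)\big).
$$

Together with Lemma A.1, this yields

$$
|\phi'(r)|\le{\rm Lip}(u)\,\frac{\sigma_t\,\tau(s,r)}{\sigma_r}\,\omega_r\,\mathbb E\big[|\nabla g(y_r)|\,\zeta_r\big].
$$

The ratio $\tau(s,r)/\sigma_r=\alpha_s-\sigma_s\alpha_r/\sigma_r$ is nondecreasing in $r$. Hence $\sigma_t\tau(s,r)/\sigma_r\le\tau(s,t)$, and integration proves (b). ∎

### A.3 Proof of Theorem 3.1

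**Upper Bound.** For Lipschitz $g\in C^1$, inequality (1) follows from Lemma A.2(b), since $\omega_r\mathbb E\zeta_r=\Lambda_r'$. Every Lipschitz function is a uniform limit of smooth functions with no larger Lipschitz constant, so (1) holds in general.

**Lower Bound.** Put $\tilde x_r=x_r/\alpha_r$, $\tilde X_r=X_r/\alpha_r$ and $\nu_r=\sigma_r/\alpha_r$. Then $\nu_r'=\omega_r/\alpha_r^2$, and

$$
\tilde x_t-\tilde x_s=(\nu_t-\nu_s)z,\qquad \frac d{dr}\tilde X_r=\nu_r'\,\bar z_r(X_r),\qquad \bar z_r(x):=\mathbb E[z\mid x_r=x].
$$

We have $\|\bar z_r(X_r)\|^2=d-\alpha_r^2m_r/\sigma_r^2$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|\tilde X_t-\tilde X_s\|^2&\le(\nu_t-\nu_s)\int_s^t\nu_r'\Big(d-\frac{\alpha_r^2m_r}{\sigma_r^2}\Big)dr\\
&=\|\tilde x_t-\tilde x_s\|^2-(\nu_t-\nu_s)(\Lambda_t-\Lambda_s).
\end{aligned}
$$

The two pairs have equal marginals, so expanding the squares gives

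$$
\mathbb E\langle\tilde X_t,\tilde X_s\rangle-\mathbb E\langle\tilde x_t,\tilde x_s\rangle\ge\tfrac12(\nu_t-\nu_s)(\Lambda_t-\Lambda_s).
$$

Multiplying by $\alpha_s\alpha_t$ proves (2). ∎

**Lemma A.3.** *Let $V=\|x_0-\mathbb Ex_0\|^2$. Then $\Lambda_T\le\frac\pi2\sqrt{dV}$. For bounded data, we also have $\Lambda_T\le2\mathsf w$, where $\mathsf w=\mathbb E\sup_{y\in{\rm supp}\,p_{\rm data}}\langle z,y\rangle$.*

*Proof.* Let ${\rm mmse}(\lambda)$ be the least mean squared error in estimating $x_0$ from $\lambda x_0+z$. The substitution $\lambda=\alpha_r/\sigma_r$ gives $\Lambda_T\le\int_0^\infty{\rm mmse}(\lambda)\,d\lambda$. An affine estimator achieves $Vd/(d+\lambda^2V)$, and the integral of this function is $\frac\pi2\sqrt{dV}$.

For the second bound, apply (2) with $s=0$ to the EDM schedule:

$$
\frac t2\int_{1/t}^\infty{\rm mmse}(\lambda)\,d\lambda\le\mathbb E\langle X_t,X_0\rangle\le\mathbb E\sup_y\langle x_0+tz,y\rangle\le\sup_y|y|^2+t\,\mathsf w .
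$$

Divide by $t$ and let $t\to\infty$. ∎

For finite supports, the second bound also follows from the area identity of Zadik (2026).

### A.4 Analysis of Gradient Bias

From here on, $s=\max(t-\Delta,0)$. Define

$$
\mathcal R=\sup_{|a|=1}\big|\mathbb E_t\,Q_{s,t}(g_t^a,f_s)\big|,\qquad C_0=\kappa\sup_{r>0}\frac{m_r}{\sigma_r}<\infty .
$$

**Theorem A.1 (Sharp Bias Comparisons).** *Let Assumptions A.1 and A.2 hold.*

*(i) **CMT, Upper Bounds.** We have $\sqrt{\mathcal B(\theta_{\rm CMT})}\le2G\rho+2\mathcal R$, where $\mathcal R$ satisfies the following.*

- *(a) With no further condition, $\mathcal R\le2GLS\Delta$. For fixed data and a fixed network, $\mathcal R=o(\Delta)$.*
- *(b) Under (H$_1$), $\mathcal R\le\kappa KL\Lambda_T\Delta^2/T$.*
- *(c) Under (H$_\beta$) with $\beta\in[0,1]$, $\mathcal R\le KLd^{\beta/2}(2S+\kappa\Lambda_T/T)\,\Delta^{1+\beta}$.*
- *(d) Under (P), $\mathcal R=O(\Delta^2\log^{1+n/2}(1/\Delta))$ for $\Delta\le\frac12$. If $N=0$, then $\mathcal R=O(\Delta^2)$.*

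*(ii) **CMT, Lower Bound.** Suppose that (Out) holds and that the data are not a point mass. There are $c,\Delta_0>0$, depending only on the data, the schedule and $\gamma$, such that for $\Delta\le\Delta_0$,*

$$
\sqrt{\mathcal B(\theta_{\rm CMT})}\ge c\Delta^2-2G\rho-2\bar\gamma\rho^2 .
$$

*(iii) **Diffusion Model.** Under (H$_1$) and under (Skip), respectively,*

$$
\begin{aligned}
\sqrt{\mathcal B(\theta_{\rm DM})}&\le2K\,\mathbb E_t[\sigma_t\Lambda_t]+2G\sqrt\varepsilon+2KC_0\Delta,\\
\sqrt{\mathcal B(\theta_{\rm DM})}&\ge\mathbb E_t[\gamma_t\sigma_t\Lambda_t]-2G\sqrt\varepsilon-2\bar\gamma C_0\Delta .
\end{aligned}
$$

*Proof.* Let $b=\nabla_\theta\mathcal L_{\rm oracle}-\nabla_\theta\mathcal L_{\rm CM}$. Put $Y_t=\Psi_{t\to0}(x_t)$ and $Y_0=x_0$, so that every $Y_t$ has law $p_{\rm data}$. For a unit vector $a$ and $g=g^a$,

$$
\tfrac12\langle a,b\rangle=\mathbb E_t\,\mathbb E\langle g_t(x_t),f_s(x_s)-Y_t\rangle . \tag{6}
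$$

We will use that $\mathbb E_t\varphi(s)\le\mathbb E_t\varphi(t)$ whenever $\varphi\ge0$ and $\varphi(0)=0$.

**Case 1. CMT, Upper Bounds.** Let $e_t=f_t(X_t)-X_0$. Then $e_0=0$ and $\mathcal L_{\rm oracle}=\mathbb E_t\|e_t\|^2$. Since $(x_t,Y_t)$ has the law of $(X_t,X_0)$, equation (6) becomes

$$
\tfrac12\langle a,b\rangle=\mathbb E_t\,\mathbb E\langle g_t(X_t),e_s\rangle+\mathbb E_t\,Q_{s,t}(g_t,f_s).
$$

By Cauchy–Schwarz,

$$
\sqrt{\mathcal B}\le2G\sqrt{\mathcal L_{\rm oracle}}+2\mathcal R . \tag{7}
$$

Under any coupling of $(X_t,X_0)$ with $(\hat X_t,\hat X_0)$,

$$
\|e_t\|\le\|f_t(\hat X_t)-\hat X_0\|+L\|X_t-\hat X_t\|+\|X_0-\hat X_0\| .
$$

For an optimal coupling, the last two terms sum to at most $\sqrt{1+L^2}$ times the $W_2$ distance in (3). Minkowski's inequality in $t$ then gives

$$
\mathbb E_t\|e_t\|^2\le\rho^2 . \tag{8}
$$

It remains to bound $\mathcal R$. We begin with (b), which the other parts use.

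*Part (b).* If every $g_t$ is $K$-Lipschitz, then (1) gives

$$
\mathbb E_t|Q_{s,t}(g_t,f_s)|\le\kappa KL\Delta\,\mathbb E_t[\Lambda_t-\Lambda_s]=\frac{\kappa KL\Delta}T\int_{T-\Delta}^T\Lambda_t\,dt\le\frac{\kappa KL\Lambda_T}T\Delta^2 . \tag{9}
$$

*Part (a).* The first claim follows from Lemma A.2(a). For the second, approximate $g$ within $\eta$ in $L^2(p_t(dx)\,dt/T)$ by a smooth compactly supported $\tilde g$. Apply Lemma A.2(a) to $g-\tilde g$ and (9) to $\tilde g$. This gives

$$
\limsup_{\Delta\to0}\ \Delta^{-1}|\mathbb E_tQ_{s,t}(g_t,f_s)|\le2SL\eta .
$$

Now let $\eta\to0$. By linearity in $a$, it suffices to do this for the finitely many coordinate directions.

*Part (c).* Let $\tilde g_t(x)=\mathbb E\,g_t(x+\Delta z)$. Then $|g_t-\tilde g_t|\le Kd^{\beta/2}\Delta^\beta$. For a unit vector $w$, Gaussian integration by parts gives

$$
|\nabla\tilde g_t(x)w|=\Delta^{-1}\big|\mathbb E[\langle z,w\rangle(g_t(x+\Delta z)-g_t(x))]\big|\le Kd^{\beta/2}\Delta^{\beta-1}.
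$$

Apply Lemma A.2(a) to $g-\tilde g$ and (9) to $\tilde g$, and add the two bounds.

*Part (d).* Constants here depend on $K,N,n,L,d$, the schedule and the radius of the data. Let $y_r=\Psi_{r\to t}(x_r)\sim p_t$ and $Z=(1+|y_r|)^n\zeta_r$. By (4), conditional Jensen, Cauchy–Schwarz and Gaussian moment bounds,

$$
(\mathbb EZ^\ell)^{1/\ell}\le C\ell^{1+n/2}\qquad(\ell\ge1),
$$

uniformly in $r$ and $t$. If $N=0$, Lemma A.2(b) now gives $|Q_{s,t}(g_t,f_s)|\le C\Delta^2$.

If $N>0$, fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. With $H_j$ the hyperplanes and $\eta=\Delta^4$, set

$$
\tilde g_t(x)=g_t(x)\prod_j\chi\Big(\frac{{\rm dist}(x,H_j)}{\eta\sigma_t}\Big).
$$

Let $A$ be the set of points within $\eta\sigma_t$ of some $H_j$. Conditioning on $x_0$ shows that $p_t(A)\le N\eta$. The function $\tilde g_t$ is $C^1$ and equals $g_t$ off $A$. By (P),

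$$
\|(g_t-\tilde g_t)(x_t)\|\le C\eta^{1/4},\qquad |\nabla\tilde g_t(x)|\le C(1+|x|)^n\big(1+\eta^{-1}\mathbf 1_A(x)\big).
$$

By Lemma A.2(a), the difference $g_t-\tilde g_t$ contributes $O(\Delta^2)$. For $\tilde g_t$, use Hölder's inequality with $\ell=\log(1/\eta)>2$:

$$
\eta^{-1}\mathbb E[\mathbf 1_A(y_r)Z]\le C\eta^{-1/\ell}\ell^{1+n/2}\le C'\log^{1+n/2}(1/\Delta).
$$

Lemma A.2(b) completes the proof of (i).

**Case 2. CMT, Lower Bound.** Take $g_t=\gamma_tf_t$, and write $f_t(x_t)=Y_t+\xi_t$. Then $\xi_0=0$, and $\mathbb E_t\|\xi_t\|^2\le\rho^2$ by (8). Since $Y_s$ and $Y_t$ have the same law,

$$
\mathbb E\langle f_t(x_t),Y_s-Y_t\rangle=\mathbb E\langle\xi_t,Y_s-Y_t\rangle-\tfrac12\|Y_s-Y_t\|^2\le\|\xi_t\|^2-\tfrac14\|Y_s-Y_t\|^2 .
$$

The remaining term in (6) is $\mathbb E_t\mathbb E\langle g_t(x_t),\xi_s\rangle\le G\rho$. Hence

$$
\sqrt{\mathcal B}\ge-\langle a,b\rangle\ge\tfrac12\mathbb E_t\big[\gamma_t\|Y_t-Y_s\|^2\big]-2G\rho-2\bar\gamma\rho^2 . \tag{10}
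$$

Let $\mu=\sqrt{m_{T/2}}>0$ and $\Delta_0=\min\{T/4,\ \mu/(8S)\}$. For $t\ge T/2$ we have $\|Y_t-x_0\|\ge\mu$, because $Y_t$ is a function of $x_t$. For $r\le2\Delta_0$, Lemma A.1 gives $\|Y_r-x_0\|\le2Sr\le\mu/2$.

Let $\Delta\le\Delta_0$ and $t\in(T-\Delta,T)$. Choose the integer $M$ with $t-M\Delta\in(\Delta_0,\Delta_0+\Delta]$, so that $1\le M\le T/\Delta$. Then $\|Y_t-Y_{t-M\Delta}\|\ge\mu/2$, and therefore

$$
\sum_{j=0}^{M-1}\|Y_{t-j\Delta}-Y_{t-(j+1)\Delta}\|^2\ge\frac{\mu^2}{4M}\ge\frac{\mu^2\Delta}{4T}.
$$

Integrating over $t\in(T-\Delta,T)$ gives

$$
\int_{\Delta_0}^T\|Y_t-Y_s\|^2\,dt\ge\frac{\mu^2\Delta^2}{4T}.
$$

With (10), this proves (ii) for $c=\mu^2\min_{[\Delta_0,T]}\gamma/(8T^2)$.

**Case 3. Diffusion Model.** With $D_0={\rm id}$, split (6) as

$$
\tfrac12\langle a,b\rangle=\mathbb E_t\mathbb E\langle g_t(x_t),f_s(x_s)-D_s(x_s)\rangle+\mathbb E_t\mathbb E\langle g_t(x_t),D_s(x_s)-x_0\rangle+\mathbb E_tQ_{0,t}(g_t,{\rm id}).
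$$

The first term is at most $G\sqrt\varepsilon$ in absolute value.

The integrand of the second term vanishes for $s=0$. For $s>0$, the vector $D_s(x_s)-x_0$ has conditional mean zero given $x_s$, so we may subtract $g_t(\mathbb E[x_t|x_s])$ from $g_t(x_t)$. Moreover,

$$
x_t-\mathbb E[x_t|x_s]=-\frac{\tau(s,t)}{\sigma_s}\big(x_0-D_s(x_s)\big).
$$

The integrand is thus at most ${\rm Lip}(g_t)\,\tau(s,t)\,m_s/\sigma_s\le{\rm Lip}(g_t)\,C_0\Delta$ in absolute value.

For the third term, note that $\tau(0,t)=\sigma_t$. Under (H$_1$), inequality (1) gives $|Q_{0,t}(g_t,{\rm id})|\le K\sigma_t\Lambda_t$ for every feature. For the feature $g_t(x)=\gamma_tx$, inequality (2) gives $Q_{0,t}(g_t,{\rm id})\le-\frac12\gamma_t\sigma_t\Lambda_t$. Both bounds in (iii) follow. ∎

**Remark (Approximate Gains).** Equation (6) is linear in the feature. If a feature is only within $\eta$ of $\gamma_tx$ in $L^2$, the lower bound in (iii) changes by $O(\eta)$. The separation therefore also holds for networks with bounded Jacobian that can approximate a skip connection.

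**Remark (Other Initializations).** Inequality (7) and the bounds on $\mathcal R$ hold at every parameter where the maps $f_t$ are $L$-Lipschitz. Mid-training enters only through (8). The improved step term thus applies to any initializer with small oracle loss, including the consistency distillation initializer considered by Hu et al.

### A.5 Optimality of the Rates

**Theorem A.2.** *Take $d=1$ and the EDM schedule with $T=1$. There are absolute constants $c,\Delta_0>0$ with the following property. For all $\beta\in[0,1]$, $\varepsilon,\delta\ge0$ and $\Delta\le\Delta_0$, there are data on $[0,1]$, a teacher with error at most $\delta$, and a network with $\mathcal L_{\rm CMT}\le\varepsilon$, such that Assumption A.2 and (H$_\beta$) hold with $G=K=1$, each $f_t$ is $3$-Lipschitz, and*

$$
\mathcal B\ge c\,(\varepsilon+\delta^2+\Delta^{2+2\beta}).
$$

*The term $\Delta^{2+2\beta}$ is attained with an exact teacher and zero mid-training loss. In that instance the network and its Jacobian are bounded by $1$, the network is $3$-Lipschitz in time, and every backward flow map is $9$-Lipschitz.*

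*Proof.* It suffices to attain each term separately and then use the instance for the largest one. All constants below are absolute.

**The Instance.** For $k\in\{2\pi,4\pi,\dots\}$, let

$$
q(u)=u+\frac{\sin ku}{2k},\qquad u\in[0,1].
$$

Let $x_0$ have quantile function $q$. Its density on $[0,1]$ lies in $[\frac23,2]$. Let $F_t$ be the distribution function of $p_t$. One-dimensional flows are increasing, so $\Psi_{t\to r}=F_r^{-1}\circ F_t$ and $\Psi_{t\to0}=q\circ F_t$.

Use the exact teacher, and consider at $\theta=0$ the network

$$
f_\theta(x,t)=q(F_t(x))+\theta\,(t-\tfrac12)_+\,k^{-\beta}\sin(kF_t(x)).
$$

Its mid-training loss is zero. From $F_t(x)=\mathbb EF_0(x-tz)$ we get $|\partial_xF_t|\le2$ and $|\partial_tF_t|\le2$. So the network is $3$-Lipschitz in each variable. Its feature is bounded by $\frac12$ and satisfies

$$
|g_t(x)-g_t(y)|\le k^{-\beta}\min\{1,k|x-y|\}\le|x-y|^\beta .
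$$

**The Term $\Delta^{2+2\beta}$.** Let $\Delta\le\frac14$ and $t\in[\frac12,1]$. The variable $U_r=F_r(x_r)$ is uniform on $[0,1]$ for each $r$. By (6), we have $b=2k^{-\beta}\,\mathbb E_t[(t-\frac12)_+J_t]$, where

$$
\begin{aligned}
J_t&=\mathbb E\big[\sin(kU_t)\,(q(U_s)-q(U_t))\big]\\
&=\mathbb E[\sin(kU_t)(U_s-U_t)]-\frac1{4k}\|\sin kU_s-\sin kU_t\|^2 .
\end{aligned}
\tag{11}
$$

The second equality uses $\|\sin kU_s\|=\|\sin kU_t\|$.

Write $F_r(x)=\mathbb E\,\Phi((x-x_0)/r)$, with $\Phi$ the standard normal distribution function. For $r\in[\frac14,1]$, the first and second derivatives of $F$ in $(x,r)$ are bounded independently of $k$. Also $\partial_rF_r=-p_rv_r$. Put $\Xi=p_t(x_t)(z-\mathbb E[z|x_t])$. Taylor's theorem in $r$ gives

$$
\begin{aligned}
U_s-U_t&=-\Delta\,\Xi+O\big(\Delta^2(1+z^2)\big),\\
\sin kU_s-\sin kU_t&=-k\Delta\cos(kU_t)\,\Xi+O\big(k^2\Delta^2(1+z^2)\big).
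\end{aligned}
$$

Since $\mathbb E[\Xi|x_t]=0$, the first term of (11) is $O(\Delta^2)$.

On the event $U_t\in[\frac14,\frac34]$ we have $x_t\in[-1,2]$. There, both $p_t(x_t)$ and the posterior density of $x_0$ on $[0,1]$ are bounded below. Hence

$$
\mathbb E[\Xi^2|x_t]=p_t(x_t)^2\,{\rm Var}(x_0|x_t)/t^2
$$

is bounded below on this event. Since $\int_{1/4}^{3/4}\cos^2(ku)\,du=\frac14$, we obtain $\|\cos(kU_t)\Xi\|\ge c_1>0$. Consequently there is $c_2>0$ such that

$$
\|\sin kU_s-\sin kU_t\|\ge\tfrac12c_1k\Delta\qquad\text{whenever }k\Delta\le c_2 .
$$

For small $\Delta$, choose $k$ with $k\Delta\in[c_2/2,c_2]$. Then $J_t\le C\Delta^2-c_1^2c_2\Delta/32\le-c_3\Delta$. It follows that $|b|\ge c_4\Delta^{1+\beta}$.

**Regularity of the Flow.** Put $I_t=p_t\circ F_t^{-1}$. For $0<r\le t$, the derivative of $\Psi_{t\to r}$ at $x$ is $I_t(u)/I_r(u)$, where $u=F_t(x)$.

Use bars for the same objects built from uniform data on $[0,1]$. The density $\bar p_t$ is log-concave, so $\bar I_t$ is concave and the velocity $-t(\log\bar p_t)'$ is nondecreasing. The backward flow is then a contraction, which means $\bar I_t\le\bar I_r$.

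The ratios $p_t/\bar p_t$, $F_t/\bar F_t$ and $(1-F_t)/(1-\bar F_t)$ all lie in $[\frac23,2]$. By concavity and nonnegativity,

$$
\bar I_t(u')\le\max\Big\{\frac{u'}u,\frac{1-u'}{1-u}\Big\}\,\bar I_t(u)\qquad\text{for all }u,u'\in(0,1).
$$

Applying this to $F_t(x)$ and $\bar F_t(x)$, in both orders, gives $\frac13\bar I_t\le I_t\le3\bar I_t$. Hence $I_t/I_r\le9$.

**The Terms $\varepsilon$ and $\delta^2$.** Keep the same data, and take

$$
f_\theta(x,t)=q(F_t(x))+(h+\theta)\mathbf 1_{t>0}
$$

at $\theta=0$. Equation (6) gives $b=2h(1-\Delta)$, so $\mathcal B\ge h^2$. With the exact teacher, the mid-training loss is $h^2$. With the teacher pairs $(X_t,X_0+h)$, the loss is zero and the teacher error is at most $h$. Take $h=\sqrt\varepsilon$ in the first case and $h=\delta$ in the second. ∎

### A.6 The Rescaled Gradient

The following proof uses a discrete form of integration by parts along trajectories. The continuous form appears in Nath et al. (2026) and Wang et al. (2026).

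**Theorem A.3.** *At $\theta_{\rm CMT}$, suppose that $|g_t^a(x)-g^a_r(y)|\le K(|x-y|+|t-r|)$ for every feature. Suppose also that the bounds $\mathcal L_{\rm CMT}\le\varepsilon$ and (3) remain valid when $t$ is drawn uniformly from $[T-\Delta,T]$. Then*

$$
|\nabla_\theta\mathcal L_{\rm oracle}-\Delta^{-1}\nabla_\theta\mathcal L_{\rm CM}|\le2\Big(G+\frac GT+2K(1+S)\Big)\rho+\frac{2\kappa KL\Lambda_T}T\,\Delta .
$$

*Proof.* Fix a unit vector $a$ and put $\Gamma_t=g_t^a(X_t)$. Lemma A.1 gives $\|\Gamma_t-\Gamma_r\|\le K(1+S)|t-r|$. Hence $\|\Gamma_t\|\le G+K(1+S)T$ for all $t$.

With $e_t$ as in Case 1,

$$
\tfrac12\langle a,\nabla_\theta\mathcal L_{\rm CM}\rangle=\mathbb E_t\,\mathbb E\langle\Gamma_t,e_t-e_s\rangle-\mathbb E_t\,Q_{s,t}(g_t^a,f_s).
$$

Since $e_0=0$, the first term equals

$$
\frac1T\int_0^{T-\Delta}\mathbb E\langle\Gamma_t-\Gamma_{t+\Delta},e_t\rangle\,dt+\frac1T\int_{T-\Delta}^T\mathbb E\langle\Gamma_t,e_t\rangle\,dt .
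$$

The proof of (8) applies both on $[0,T]$ and on $[T-\Delta,T]$. The two integrals are therefore bounded in absolute value by $K(1+S)\Delta\rho$ and $(G/T+K(1+S))\Delta\rho$, respectively. The term involving $Q$ is bounded by (9).

Divide by $\Delta$, take the supremum over $a$, and add $|\nabla_\theta\mathcal L_{\rm oracle}|\le2G\rho$. ∎
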